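# Learning Agreements of Boxes from Nearly the Fewest Possible Examples and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frazier, Goldman, Mishra and Pitt showed that the agreement of $s$ boxes in $d$ dimensions can be learned in polynomial time when $d=O(\log s)$. Their algorithm needs membership queries, a samplable common intersection, and a sample that grows like $9^d$. We show that, for every fixed $\eta>0$, a sample of size $\tilde O(ds^{1+\eta}/\epsilon)$ suffices, with running time $2^{O(d)}\mathrm{poly}(s/\epsilon)$ and with neither assumption. We then treat exact learning, to which their theorem does not extend. Agreements and unions of $s$ boxes in $\{0,\dots,n-1\}^d$ can be identified with $O((sd\log n)^{1+\eta})$ equivalence queries, in time that is fixed-parameter tractable in $d$ and polynomial for $d=O(\log s)$. Even with unlimited computation, $\Omega(sd/\epsilon)$ examples are necessary, as are $\Omega(sd\log n)$ queries when $n\ge s^2$.

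## 1 Introduction

A teacher who has narrowed a concept down to several candidates can classify an instance only when the candidates agree on it. Frazier, Goldman, Mishra and Pitt [11] call such a teacher *consistently ignorant*, and ask the learner to reproduce both the teacher's answers and the gaps between them. Their main theorem [11, Theorem 9] concerns candidates that are axis-parallel boxes. It uses membership queries and draws more than $9^d ds/\epsilon^2$ examples. It also needs at least $1/p^+$ examples, where $p^+$ is the probability of the common intersection.

Yet the target has only $2sd$ parameters. General algorithms that use about this many examples or counterexamples are known [6, 15], but they take time $s^{\Omega(d)}$. This paper shows that nearly the same economy is possible at a much smaller computational cost, both (1) from random examples and (2) from counterexamples.

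**The Model:** A box is a product of $d$ closed intervals, and may be empty. For a set $F$ of boxes, $\mathrm{Agree}_F(x)$ is $1$ if every box contains $x$, is $0$ if none does, and is "?" otherwise. The learner knows a bound $s\ge2$ on $|F|$.

In the PAC model, labeled points of $\mathbb R^d$ are drawn from an arbitrary distribution. With probability $1-\delta$ the learner must output a ternary hypothesis of error at most $\epsilon$. Real coordinates can be compared at unit cost.

In the exact model [1] the domain is $[n]^d$, where $[n]=\{0,\dots,n-1\}$ and $n\ge 2$. An *equivalence query* proposes a hypothesis. Unless the hypothesis is correct everywhere, an adversary returns a misclassified point with its label. Our time bounds include the evaluation of hypotheses.

We use no membership queries. Logarithms are binary unless written $\ln$.

**Positive results:** Fix any $\eta>0$.

* In the PAC model we use $\tilde O(ds^{1+\eta}/\epsilon)$ examples and time $2^{O(d)}\mathrm{poly}(s/\epsilon)$, for constant $\delta$ (Theorem 2). The sample is thus nearly linear in $d$ rather than exponential. The boxes need not intersect, and the hypothesis is itself an agreement of boxes.
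* In the exact model we use $O((sd\log n)^{1+\eta})$ queries and time
$$\Bigl(2+\frac{d}{\log(s\log n)}\Bigr)^{O(d)}(s\log n)^{O(1)}$$
(Theorem 6). The time is polynomial whenever $d=O(\log s+\log\log n)$.

Both algorithms also learn ordinary unions of boxes. The constants in the exponents of the running times depend on $\eta$ and are large, so we do not claim to be faster than [11] where its assumptions hold.

**Negative results:** A standard construction shows that the numbers of examples and queries are optimal up to the exponent $\eta$ and logarithmic factors (Theorem 7).

## 2 Related Work

Blumer et al. [6] PAC learn unions of $s$ boxes from $m=\tilde O(sd/\epsilon)$ examples, by greedy covering over all $m^{O(d)}$ boxes that the sample defines. Long and Warmuth [14] give an algorithm that is polynomial for constant $s$. Theorem 2 keeps the greedy covering of [6], but searches only $2^{O(d)}s^{O(1)}$ boxes in each round.

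In the exact model, the closest work is that of Maass and Warmuth [15]. They simulate Littlestone's Winnow [13] with one weight for every box, which takes $O(sd\log n)$ queries and time $(sd\log n)^{O(d)}$. Other algorithms that are polynomial for constant $d$ are due to Bshouty et al. [7] and to Markgraf, Stan and Lin [16]. Theorem 6 removes $d$ from the exponent of $s\log n$ while nearly preserving the query bound of [15].

In unrestricted dimension, Beimel and Kushilevitz [3] learn unions of $O(\log d)$ boxes, of disjoint boxes, and of boxes with $O(1)$ relevant coordinates. Atıcı and Servedio [2] treat further subclasses under the uniform distribution with membership queries. On the Boolean cube, unions of boxes are DNF formulas. Klivans and Servedio [12] learn those of polynomial size in time $2^{\tilde O(d^{1/3})}$, with a sample bound of the same form.

Several of our tools are borrowed.

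* Learning an agreement through its intersection and its union is the method of [11].
* Doubling the weight of a light set of points is familiar from Clarkson's work [9].
* Lemma 3 is Winnow with attributes created on demand, as in Blum's infinite attribute model [5].
* The tree in Lemma 4 is an online relative of the range tree. Bounding its cost by a small power of the number of points follows analyses in moderate dimension such as Chan's [8]. Its leaves use the logarithmic method of Bentley and Saxe [4].
* Grids refined by counterexamples appear in [3, 7].

The new ingredients are the search in Lemma 1 and the recursion in Lemmas 4 and 5.

## 3 Positive Results for Agreements of Boxes

### 3.1 From Boxes to Corners

In [11], a common point is used to split the problem into $3^d$ problems about boxes incident to the origin. We double the dimension instead. Put $D=2d$. Write $x\le a$, and say that $a$ *dominates* $x$, if $x_i\le a_i$ for all $i$.

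A point $x$ lies in $\prod_i[u_i,v_i]$ exactly when $(x,-x)\le(v,-u)$. We therefore replace each point $x$ by $(x,-x)$ and each box by its *corner* $(v,-u)$. On $[n]^d$ we use $n-1-x_i$ and $n-1-u_i$ in place of the negated coordinates. Conversely, every $D$-dimensional corner defines a box of the original space. The intersection of several boxes corresponds to the coordinatewise minimum of their corners.

A ternary label determines membership in both the intersection and the union of $F$. Given hypotheses for these two sets, we predict $1$ inside the first, "?" elsewhere inside the second, and $0$ otherwise. This prediction is wrong only where one of the two hypotheses is wrong.

Throughout, $k\ge3$ is an integer that depends only on $\eta$. Hidden constants may depend on $k$.

### 3.2 Learning from Random Examples

#### 3.2.1 A Short List of Candidate Boxes

Suppose an unknown corner $a$ dominates a $1/s$ fraction of a sample. We want to name a corner $p\le a$ that dominates almost as large a fraction, using only $O(D+\log s)$ bits of advice. Naming each coordinate among the sample values would cost too much.

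Instead we keep weights on the sample and propose a weighted quantile as the next coordinate. The advice says whether the proposal is too high, too low, or acceptable. Each rejection moves weight toward the points below $a$, which limits the total number of rejections. Figure 1 gives the procedure, with
$$\rho=\frac1{12k\lceil D/\ln s\rceil}.$$

> **Decode**$(S,\sigma)$, where $\sigma$ is a string over {drop, double, fix}
>
> 1. Give every point of $S$ weight $1$, and set $i:=1$.
> 2. While $i\le D$:
>    * Let $W$ be the total weight. If $W=0$ or $\sigma$ is exhausted, stop without output.
>    * Let $\theta$ be the largest $i$th coordinate in $S$ such that the points with $x_i\ge\theta$ weigh at least $\rho W$. Read the next symbol of $\sigma$.
>    * On *drop*, set the weights of the points with $x_i\ge\theta$ to zero.
>    * On *double*, double the weights of the points with $x_i>\theta$.
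>    * On *fix*, set the weights of the points with $x_i>\theta$ to zero, set $p_i:=\theta$, and increase $i$ by one.
> 3. Output $p$.

*Figure 1: Recovering a corner from advice.*

**Lemma 1.** *Let $S$ be a nonempty finite multiset in $\mathbb R^D$, and let $a$ dominate at least $|S|/s$ of its points. For some $\sigma$ of length at most $25k^2(D+\ln s)$, Decode$(S,\sigma)$ outputs a corner $p\le a$ that dominates at least $|S|/s^{1+4/k}$ points of $S$.*

**Proof:** Put $\alpha=1/k$, write $w(x)$ for the current weights, and define
$$U=\sum_{x\in S,\ x\le a}w(x)^\alpha,\qquad \Psi=\frac{U}{W^\alpha|S|^{1-\alpha}}.$$
Initially $\Psi\ge1/s$. If $S_+$ denotes the points of positive weight, Hölder's inequality gives $U\le W^\alpha|S_+|^{1-\alpha}$. Hence
$$\Psi\le(|S_+|/|S|)^{1-\alpha}\le1. \tag{1}$$

By the maximality of $\theta$, the points with $x_i>\theta$ weigh less than $\rho W$. Choose each symbol as follows.

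1. If $\theta>a_i$, choose *drop*. Then $U$ is unchanged and $W$ loses at least a $\rho$ fraction. So $\Psi$ is multiplied by at least $e^{\alpha\rho}$.
2. If $\theta\le a_i$ and the points with $x_i>\theta$ contribute at least $6\rho U$ to $U$, choose *double*. Then $U$ is multiplied by at least
$$1+6\rho(2^\alpha-1)\ge1+4\alpha\rho\ge e^{2\alpha\rho},$$
and $W^\alpha$ by at most $e^{\alpha\rho}$. Again $\Psi$ is multiplied by at least $e^{\alpha\rho}$.
3. Otherwise choose *fix*. Then $p_i\le a_i$ and $W$ does not increase. So $\Psi$ is multiplied by at least $1-6\rho\ge e^{-12\rho}$.

In every case $U$ stays positive, and so does $W$. There are at most $D$ steps of the third kind, and $e^{-12\rho D}\ge s^{-\alpha}$. After $u$ steps of the first two kinds we therefore have
$$\Psi\ge s^{-1-\alpha}e^{\alpha\rho u}. \tag{2}$$
By (1) and (2), $u\le 2\ln s/(\alpha\rho)\le24k^2(D+\ln s)$. Thus the procedure outputs some $p\le a$ within the stated number of symbols.

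At the end, $p$ dominates every point of $S_+$. By (1) and (2) again,
$$|S_+|/|S|\ge s^{-(1+\alpha)/(1-\alpha)}\ge s^{-1-4\alpha}.\qquad\square$$

Call the outputs of Decode on all strings of length at most $25k^2(D+\ln s)$ the *candidates* for $S$. They can be listed in time $2^{O(d)}s^{O(1)}\mathrm{poly}(|S|)$.

#### 3.2.2 The Full Algorithm

We use two results of Blumer et al. [6, Theorem 2.1 and Lemma 3.2.3]. First, let the target belong to a well-behaved class of VC-dimension $V$, and draw at least
$$\max\Bigl\{\frac4\epsilon\log\frac2\delta,\ \frac{8V}\epsilon\log\frac{13}\epsilon\Bigr\}$$
examples. Then with probability $1-\delta$, every consistent member of the class has error at most $\epsilon$. Second, unions of $T$ sets from a class of VC-dimension $V$ have VC-dimension at most $2VT\log3T$. For boxes in $\mathbb R^d$, the latter bound is $4dT\log 3T$.

> **LearnFromExamples**
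>
> 1. Draw $m$ examples. Let $z$ be the coordinatewise maximum of those labeled $1$, or the corner $(-\infty,\dots,-\infty)$ of the empty box if there are none.
> 2. Set $F':=\{z\}$, and let $S$ consist of the examples labeled $1$ or "?".
> 3. While $S$ is nonempty:
>    * Form the coordinatewise maximum $\max(p,z)$ for every candidate $p$ for $S$.
>    * Among these corners that dominate no example labeled $0$, choose one that dominates the most points of $S$.
>    * Add it to $F'$ and remove those points from $S$.
> 4. Output $\mathrm{Agree}_{F'}$.

*Figure 2: Learning an agreement from random examples.*

**Theorem 2.** *Fix $\eta>0$ and put $Z=ds^{1+\eta}/\epsilon$. The agreement of any $s$ boxes in $\mathbb R^d$ is PAC learnable from*
$$m=O\Bigl(Z\log^3Z+\frac1\epsilon\log\frac2\delta\Bigr)$$
*random examples, in time $2^{O(d)}\mathrm{poly}(s,1/\epsilon,\log(1/\delta))$. The hypothesis is an agreement of at most $T=\lceil s^{1+\eta}\ln m\rceil+1$ boxes.*

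**Proof:** Take $k\ge4/\eta$ and run Figure 2. In each round some target corner $a$ dominates at least $|S|/s$ points of $S$. Let $p\le a$ be the candidate given by Lemma 1. Since $z\le a$, the corner $\max(p,z)$ dominates no example labeled $0$. Each round therefore removes at least an $s^{-1-\eta}$ fraction of $S$, and there are at most $T-1$ rounds. This gives the bounds on time and hypothesis size.

The intersection of $F'$ is the box with corner $z$. It contains all examples labeled $1$ and lies within the true intersection. The union of $F'$ contains exactly those examples labeled $1$ or "?". So both sets are consistent with the sample.

Apply the results of [6] to each of the two sets, with parameters $\epsilon/2$ and $\delta/2$. For $m\ge Z$, it suffices that $m\ge(8/\epsilon)\log(4/\delta)$ and that $m$ exceed a constant multiple of $Z\log^3m$. The stated $m$ meets both conditions. □

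To learn an ordinary union, treat its positive examples as "?".

### 3.3 Learning from Counterexamples

The candidates of Lemma 1 depend on the entire sample, and an adversary can choose the next counterexample after seeing them. For exact learning we must produce a useful corner by the time the point that needs it arrives.

#### 3.3.1 Corner Generators

**Definition 1.** *An $\ell$-bit* generator *of capacity $m$ is a deterministic procedure that receives up to $m$ points $x^1,x^2,\dots\in[2^\ell]^D$, one at a time. On receiving $x^t$ it outputs a list $L_t$ of corners in $[2^\ell]^D$ that dominate $x^t$. A set of corners* serves *$x^t$ if it meets $L_t$. The generator has* cover number at most $q$ *if, for every input sequence and every $a\in[2^\ell]^D$, some set of at most $q$ corners $p\le a$ serves all $x^t\le a$.*

The serving set may depend on the whole sequence. The generator never needs to know it.

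**Lemma 3.** *Suppose an $\ell$-bit generator of capacity $M$ has cover number at most $q$ and lists of length at most $\Lambda$, where*
$$sq(\log\Lambda+2)<M. \tag{3}$$
*Then the union of the sets dominated by $s$ unknown corners in $[2^\ell]^D$ can be learned from fewer than $3M$ counterexamples. The time spent outside the generator is $\mathrm{poly}(M,\Lambda,D,\ell)$.*

**Proof:** Keep a pool of weighted corners, initially empty. Predict $1$ on $x$ when the corners dominating $x$ have total weight at least $\Lambda$.

* On a false negative $x$, give $x$ to the generator. Double the weight of each distinct listed corner that is in the pool, and insert the others with weight $1$.
* On a false positive $x$, delete every corner that dominates $x$.

A false negative adds at most $2\Lambda$ to the total weight, and a false positive removes at least $\Lambda$. So there are at most twice as many false positives as false negatives.

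A corner lying below a target corner is never deleted. After it has been listed for $j$ false negatives, its weight is $2^{j-1}$. It can be listed only while its weight is below $\Lambda$, so it is listed at most $\log\Lambda+2$ times. If there were $M$ false negatives, then $sq$ such corners would serve them all, contradicting (3). □

There are two obvious generators. Listing all dominating corners gives $q=1$ but $\Lambda=2^{\ell D}$. Rounding each coordinate up at every binary scale gives $q,\Lambda\le(\ell+1)^D$. We need short lists together with a cover number close to $\ell$.

#### 3.3.2 Shortening the Coordinates

Say that $\ell$ is *$(A,R)$-good*, where $A,R\ge1$, if for every $m$ there is an $\ell$-bit generator of capacity $m$ with cover number at most $Am^{1/k}$ and list length at most $Rm^{1/k}$. List lengths count repetitions. The next lemma replaces $\ell$ by roughly its logarithm, and pays the factor $\ell$ only once for all the coordinates.

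**Lemma 4.** *Let $\lambda\ge2$, and let $\ell'$ be an integer with $2^{\ell'-2}\ge(\ell\lambda)^k$. If $\ell'$ is $(A,R)$-good, then $\ell$ is $(\Phi A,\Phi R)$-good, where*
$$\Phi=4D^2\ell\ell'e^{2D/\lambda}.$$

**Proof:** Put $b=2^{\ell'-1}$, so that $b\ge2(\ell\lambda)^k$. A *dyadic interval* has the form $\{j2^r,\dots,(j+1)2^r-1\}$. The generator is a tree. Each node has a type $(i,m)$, where $m$ bounds the number of points it receives. The root has $i=1$ and the required capacity, and the leaves have $i=D+1$.

*Internal nodes.* A node of type $(i,m)$ with $i\le D$ keeps a partition of $[2^\ell]$ into dyadic *cells*, initially a single cell. Let $h=\lceil m/b\rceil$. The node has a *pass child* of type $(i+1,m)$. If $h>1$, it also has a *zoom child* of type $(i,h)$ for each dyadic interval with more than one element. In that case $h<2m/b<m$, so the tree is finite.

When $x$ arrives, the node charges it to the current cell $I$ containing $x_i$. It sends $x$ to the pass child, and also to the zoom child of $I$ if there is one. After the whole list for $x$ has been produced, $I$ is halved if it is not a singleton and has now been charged $h$ times. The two halves start with no charges.

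Thus a zoom child receives at most $h$ points. The node performs at most $m/h\le b$ halvings, so it never has more than $b+1\le2^{\ell'}$ cells.

*Leaves.* The path to a leaf contains exactly one pass edge for each coordinate. The partitions at the upper ends of these edges form the leaf's *grid*. The leaf's *epoch* is the total number of halvings made so far in these $D$ partitions, with simultaneous halvings ordered arbitrarily.

Let $E$ be the least power of two exceeding $Db$, and put
$$G=1+\log E\le\ell'+D\le D\ell'.$$
Every epoch lies in $G$ dyadic subintervals of $[E]$. Every suffix of $[E]$ is a union of at most $G$ dyadic intervals.

For each dyadic $J\subseteq[E]$, the leaf has an $\ell'$-bit generator of capacity $m$. This generator starts when the leaf first receives a point during an epoch in $J$, and it keeps a frozen copy of the grid at that moment.

On receiving $x$, the leaf calls the $G$ generators whose intervals contain the current epoch. It gives each one the vector of ranks, counted from $0$, of the frozen cells containing the coordinates of $x$. It translates each returned corner by replacing every rank with the largest element of the frozen cell of that rank. A rank beyond the last cell is read as the last cell. The translated corners dominate $x$. The leaf outputs them together with $x$ itself. The list for $x$ is the concatenation of the outputs of all leaves that $x$ reaches.

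*Routing.* Fix an input sequence and a corner $a$. Call a cell $I$ in coordinate $i$ *cut* if $\min I\le a_i<\max I$. In each coordinate at most $\ell$ dyadic intervals are cut. If $x\le a$ and $x_i$ lies in an uncut cell $I$, then $\max I\le a_i$.

For the analysis, assign to each input $x\le a$ a single route from the root, according to the cells at its arrival. At a node where its cell is uncut, it takes the pass edge. Where its cell is cut, it takes the zoom edge if $h>1$ and stops if $h=1$. Let $q(i,m)$ be the maximum, over nodes of type $(i,m)$, of the number of corners $p\le a$ needed to serve the points routed through the node.

*The cost of a leaf.* Call an epoch *marked* if it is $0$ or begins with the halving of a cut cell. At most $D\ell+1$ epochs are marked. For each marked $\tau$, write $\{\tau,\dots,E-1\}$ as a union of at most $G$ dyadic intervals, and select their generators.

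Let $x$ be routed to the leaf in epoch $e$, so that all its cells in the current grid are uncut. Let $\tau\le e$ be the latest marked epoch. A cell that is cut in some epoch from $\tau$ to $e$ is still a cell in epoch $e$. Hence the cells of $x$ are uncut in all these epochs. Some selected interval $J\subseteq\{\tau,\dots,E-1\}$ contains $e$, and its grid was frozen in one of these epochs. Assign $x$ to the generator of $J$.

Consider a generator to which some point is assigned. Let $a'_i$ be the largest rank of a frozen cell whose maximum is at most $a_i$. All assigned points have rank vectors at most $a'$, so at most $Am^{1/k}$ corners below $a'$ serve them. These corners translate to corners below $a$. Therefore
$$q(D+1,m)\le Hm^{1/k},\qquad\text{where } H=(D\ell+1)GA.$$

*The cost of the tree.* Put $\gamma=1+2/\lambda\le2$. We claim that
$$q(i,m)\le2H\gamma^{D+1-i}m^{1/k}. \tag{4}$$
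We have proved this for leaves.

If $m\le b$, then $h=1$ at the node and all along the chain of pass children below it. At each of these nodes a cut cell is halved after one charge, so at most $\ell$ routes stop there. A point whose route stops serves itself. Thus $q(i,m)\le D\ell+Hm^{1/k}\le2Hm^{1/k}$.

If $m>b$, then
$$q(i,m)\le q(i+1,m)+\ell\,q(i,h),\qquad \ell h^{1/k}\le\ell(2m/b)^{1/k}\le m^{1/k}/\lambda .$$
By induction on $m$, and downward induction on $i$,
$$q(i,m)\le2H\gamma^{D-i}(1+\gamma/\lambda)m^{1/k}.$$
Since $1+\gamma/\lambda\le\gamma$, this proves (4). At the root, $2H\gamma^D\le\Phi A$.

*List length.* A leaf of type $(D+1,m)$ outputs at most $GRm^{1/k}+1\le2GRm^{1/k}$ corners. List lengths obey the recurrence above with $1$ in place of $\ell$, and with no second term when $m\le b$. The same induction bounds the length at the root by $2GR\gamma^Dm^{1/k}\le\Phi Rm^{1/k}$. □

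We repeat this reduction until we can afford to list all corners.

**Lemma 5.** *There is a constant $C=C(k)$ such that, for all integers $c\ge2$ and $\ell\ge1$, the number $\ell$ is $(A,\,c^{CD}A)$-good with*
$$A=O\bigl(D^4\,\ell\,\log^{13}(c\ell)\;2^{D/(kc)}\bigr).$$
*The generator of capacity $m$ produces each list in time $\mathrm{poly}(D,\ell,m)$ times its length.*

**Proof:** Choose $C\ge16k$ so that $3k\log u+3\le\sqrt u$ for all $u\ge C$, and put $\ell^*=C\log c$. Listing all dominating corners shows that every positive integer up to $\ell^*$ is $(1,c^{CD})$-good. So assume $\ell>\ell^*$.

Set $\ell_0=\ell$. As long as $\ell_j>\ell^*$, set
$$\lambda_j=c\ell_j,\qquad \ell_{j+1}=\lceil k\log(c\ell_j^2)\rceil+2.$$
These values satisfy the hypothesis of Lemma 4. If $\ell_j\ge c$, then $\ell_{j+1}\le\sqrt{\ell_j}$. If $\ell_j<c$, then $\ell_{j+1}\le3k\log c+3\le\ell^*$. The sequence therefore decreases to some $\ell_r\le\ell^*$, and for $j\le r-2$ we have both $\ell_j\ge c$ and $\ell_{j+1}\le\sqrt{\ell_j}$. It follows that
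$$\prod_{j=1}^{r-1}\ell_j\le\ell_1^2,\qquad \sum_{j=0}^{r-1}\frac1{\lambda_j}\le\frac2{c\ell^*}\le\frac1{8kc}.$$

Let $\Phi_j=4D^2\ell_j\ell_{j+1}e^{2D/\lambda_j}$. For $1\le j\le r-2$, the inequality $D\le\lambda_je^{D/\lambda_j}\le\ell_j^2e^{D/\lambda_j}$ gives $\Phi_j\le\ell_j^6e^{4D/\lambda_j}$. If $r\ge2$, the last factor satisfies $\Phi_{r-1}\le D^2\ell_{r-1}^6e^{2D/\lambda_{r-1}}$. Hence $r$ applications of Lemma 4 give
$$A=\prod_{j=0}^{r-1}\Phi_j\le4D^4\,\ell\,\ell_1^{13}\,e^{D/(2kc)}.$$
Since $\ell_1=O(\log(c\ell))$, this is the stated bound.

For the running time, create nodes and inner generators only when they are first used. Each stored partition has at most $m+1$ cells. Every visited node reaches a visited leaf along at most $D$ pass edges, and every visited leaf outputs a corner. Each corner is translated at most $r\le\ell$ times. So the work per listed corner is polynomial in $D$, $\ell$ and $m$. □

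#### 3.3.3 The Full Algorithm

We run the learner of Lemma 3 twice, once for the union and once for the intersection, which is defined by a single corner. The two hypotheses are combined as in Section 3.1. Each counterexample is passed to a learner whose hypothesis it refutes.

**Theorem 6.** *Fix $\eta>0$ and put $\ell=\lceil\log n\rceil$. Agreements and unions of $s$ arbitrary boxes in $[n]^d$ can be learned exactly and deterministically, from equivalence queries alone, with either of the following guarantees:*

*(a) $O((sd\ell)^{1+\eta})$ queries and time $c^{O(d)}(s\ell)^{O(1)}$, where $c=2+\lceil d/\log(s\ell)\rceil$;*

*(b) $O(2^{\eta d}(s\ell)^{1+\eta})$ queries and time $2^{O(d)}(s\ell)^{O(1)}$.*

**Proof:** It suffices to learn a union. The generator of Lemma 5 with capacity $M$ has $q=AM^{1/k}$ and $\Lambda=c^{CD}q$.

For (a), suppose first that $D\le(s\ell)^{1/k}$. The choice of $c$ gives $2^{D/(kc)}\le(s\ell)^{2/k}$ and $c\le d+2$. Hence
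$$A=O\bigl(\ell(s\ell)^{7/k}\bigr),\qquad \log\Lambda+2=O\bigl((s\ell)^{2/k}M^{1/k}\bigr).$$
The left side of (3) is therefore $O((s\ell)^{1+9/k}M^{2/k})$. So (3) holds when $M$ is a sufficiently large constant multiple of $(s\ell)^{(k+9)/(k-2)}$. Choose $k$ to make this exponent at most $1+\eta$. Lemmas 3 and 5 then give both bounds.

If $D>(s\ell)^{1/k}$, the method of Maass and Warmuth [15] is already fast enough. Apply Lemma 3 to the generator that lists every dominating corner. This gives $O(sD\ell)$ counterexamples. The weight of a corner depends only on which counterexamples it dominates. It is therefore constant on each cell of the grid cut out by their coordinates, and storing one weight per cell gives time $(sD\ell)^{O(D)}$. In the present case $s\ell<D^k$, so $c\ge d/(k\log D)$ and thus $sD\ell\le c^{O(1)}$. The time is $c^{O(d)}$, as required.

For (b), use Lemma 5 with $c=2$. The left side of (3) is then $O(s\ell^{1+1/k}2^{D/k}M^{2/k})$. For large $k$, (3) holds with some $M=O(2^{\eta d}(s\ell)^{1+\eta})$, and Lemmas 3 and 5 again apply. □

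## 4 A Negative Result

The following standard argument shows how little room remains in Theorems 2 and 6(a).

**Theorem 7.** *Regardless of running time, PAC learning agreements of $s$ boxes from random examples, with $\epsilon\le1/8$ and $\delta\le1/100$, requires $\Omega(sd/\epsilon)$ examples. For $n\ge s^2$, every deterministic learner that uses only equivalence queries needs $\Omega(sd\log n)$ of them.*

**Proof:** Fix an integer $r\ge2$, and let $e_1,\dots,e_d$ be the unit vectors. For $j\in[s]$, let the $j$th box extend from $jre_1$ to $jre_1+u^j$, where $u^j\in[r]^d$. These boxes are disjoint. For $1\le v<r$, the point $jre_1+ve_i$ is labeled "?" if $v\le u^j_i$, and $0$ otherwise. The target thus contains $sd$ independent thresholds.

With $r=2$, these labels shatter $sd$ points. In the stated range of $\epsilon$ and $\delta$, a class of VC-dimension $V\ge2$ requires $\Omega(V/\epsilon)$ examples [10]. This proves the first bound.

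For the second, take $r=\lfloor n/s\rfloor$. The adversary picks an undetermined threshold and a point that bisects its remaining values. It returns that point with a label in $\{0,?\}$ that differs from the hypothesis. This forces at least $sd\lfloor\log r\rfloor=\Omega(sd\log n)$ counterexamples. □

Since unions of boxes include DNF formulas, a running time polynomial in both $s$ and $d$ would learn DNF in polynomial time. We leave open whether the query bound of Theorem 6(a) and the time bound of Theorem 6(b) can be achieved together in every dimension, as their analogues are in Theorem 2.
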